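# SIMULTANEOUS DISTRIBUTION THEORY FOR NONPARAMETRIC ENTROPY MEASURES OF SERIAL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Hong and White (2005) state a normal limit for kernel entropy measures of serial dependence at a fixed number of lags of an i.i.d. series. We show that this limit fails as stated: with the boundary-corrected quartic kernel, an omitted linear term dominates at every bandwidth they allow. We remove the term and prove a stronger theorem for the corrected measure. The series may be serially dependent, provided that it is geometric moment contracting, has a positive marginal density on $[0,1]$ that is Hölder of order above $1/2$, and meets an integrability condition on its joint densities. For Lipschitz kernels and bandwidths $n^{-1/2+\epsilon}\le h\le n^{-\epsilon}$, the centered and scaled measures behave like independent standard normal variables, uniformly over rectangles and with polynomial error. This holds simultaneously over the lags up to $(1-\epsilon)n$ at which the pair is independent or which exceed $\ln^2n$. For $p$ such lags, an explicit distribution-free centering is valid if $nh^3/\sqrt{\ln 2p}\to\infty$ and, unless a kernel constant vanishes, only then.

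KEYWORDS: Boundary kernel, entropy, Gaussian approximation, lag identification, nonlinear time series, serial dependence.

## 1. INTRODUCTION

A CORRELOGRAM IS READ at many lags at once, and usually for a series that is known to be dependent at some of them. Granger and Lin (1994) proposed an entropy analog of the correlogram for identifying the lags of a nonlinear model. To use it for this purpose, one needs its joint distribution over a long range of lags when the series is not independent and identically distributed (i.i.d.).

Robinson (1991) obtained a normal limit for an entropy statistic by weighting the observations unequally. Hong and White (2005), henceforth HW, dispensed with the weights. Their Theorem 3.1 asserts that the leave-one-out kernel estimator, centered and multiplied by $nh$, has a distribution-free normal limit, jointly at a fixed number of lags. It assumes an i.i.d. series, a marginal density with a Lipschitz second derivative, $nh^4/\ln n\to\infty$, and $nh^7\to0$. Hong, Wang, Zhang, and Wang (2017) lowered the variance by replacing the sample average with an integral. Li, Zhang, Winter, and Burnley (2024) adapted the jackknife-kernel estimator to a block of consecutive lags.

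For mixing data, Fernandes and Néri (2010) derived normal limits for entropic tests of independence between two processes, and Su and White (2008) did so for a Hellinger test of conditional independence. These results concern a single statistic. Li, Xu, and Zhou (2026) treat a fixed number of lags of the Hilbert–Schmidt criterion, whose limit under the i.i.d. hypothesis is not pivotal. A growing number of statistics is handled by Xiao and Wu (2014) for autocovariances, and by Imai and Koike (2025) for U-statistics of i.i.d. data. Neither result covers entropy estimators built from overlapping lagged pairs.

We first show that HW's theorem needs repair. Boundary correction produces a linear term whose variance, on their scale, is of order $nh^4$, which diverges under their conditions. We subtract an estimate of this term. Under Assumptions A.1–A.3 below, the corrected estimator has the kind of limit that HW intended, and the result goes beyond their statement in four ways.

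1. The series need not be i.i.d. It is enough that the pair at the lag examined be independent, or that the lag exceed $\ln^2n$. The centering and scaling are unaffected by dependence at other lags.
2. The number $p$ of lags may be proportional to $n$.
3. The distribution-free centering is valid if $nh^3/\sqrt{\ln2p}\to\infty$. This condition is also necessary unless an explicit kernel constant vanishes. The restriction $nh^7\to0$ is replaced by $h\le n^{-\epsilon}$.
4. The marginal density need only be Hölder of order above $1/2$.

One of our conditions is stronger than HW's: the kernel must be Lipschitz, where they require only boundedness. The kernel they use in practice qualifies.

That kernel smoothing can hide serial dependence is an old observation (Robinson (1983)). To make it uniform over lags, we use normal approximation through first and second differences, an idea due to Chatterjee (2008, 2009); see Fang and Koike (2021) for nonlinear statistics in high dimensions. We combine it with the smoothing argument of Chernozhukov, Chetverikov, and Kato (2013, 2017).

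Section 2 defines the estimators. Section 3 gives the distribution theory, and Section 4 applies it to testing and lag identification. Proofs are in the Appendixes. Limits are taken as $n\to\infty$, and $c$ and $C$ are positive constants that may change between appearances.

## 2. ENTROPY MEASURES AND A FIRST-ORDER CORRECTION

Let $\{X_t\}$ be strictly stationary with values in $\mathbb I\equiv[0,1]$ and marginal density $g$. Let $f_j$ be the density of $Z_{jt}\equiv(X_t,X_{t-j})$, and put $n_j\equiv n-j$. The entropy measure at lag $j$ is
$$\mathcal I(j)\equiv\iint f_j(x,y)\ln\frac{f_j(x,y)}{g(x)g(y)}\,dx\,dy .$$
It is zero if $X_t$ and $X_{t-j}$ are independent, and positive otherwise. Given a kernel $K_h$ on $\mathbb I^2$, define
$$\hat g_t\equiv\frac1{n-1}\sum_{s\ne t}K_h(X_t,X_s),\qquad \hat f_{jt}\equiv\frac1{n_j-1}\sum_{s>j,\,s\ne t}K_h(X_t,X_s)K_h(X_{t-j},X_{s-j}).$$
HW's estimator is
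$$\hat{\mathcal I}_n(j)\equiv n_j^{-1}\sum_{t=j+1}^n\ln\frac{\hat f_{jt}}{\hat g_t\,\hat g_{t-j}}. \tag{2.1}$$
Here and in (2.2), terms with a nonpositive density estimate are omitted. Put $\hat g(x)\equiv n^{-1}\sum_{s=1}^nK_h(x,X_s)$ and
$$\hat\psi(y)\equiv\frac1n\sum_{t=1}^n\frac{K_h(X_t,y)}{\hat g(X_t)},\qquad \hat\Lambda_j\equiv\sum_{t=j+1}^n[\hat\psi(X_t)\hat\psi(X_{t-j})-1]. \tag{2.2}$$
Our corrected estimator is
$$\hat{\mathcal I}^c_n(j)\equiv\hat{\mathcal I}_n(j)-n_j^{-1}\hat\Lambda_j . \tag{2.3}$$
It has no new tuning parameter, and $\hat\psi$ is computed once for all lags.

The form of the correction comes from the variational representation of Nguyen, Wainwright, and Jordan (2010), in which $\mathcal I(j)$ is the supremum over positive functions $\varrho$ of $E_{f_j}\ln\varrho-E_{g\otimes g}\,\varrho+1$. Indeed, $1+\hat\Lambda_j/n_j$ is the average of the full-sample kernel density ratio over all pairs $(X_s,X_t)$.

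## 3. ASYMPTOTIC DISTRIBUTION

The dependence condition in our first assumption is the geometric moment contraction of Wu and Shao (2004).

**ASSUMPTION A.1:** *(a) $X_t=G(\varepsilon_t,\varepsilon_{t-1},\dots)$, where $G$ is measurable and $\{\varepsilon_t\}$ is i.i.d. For an independent copy $\{\varepsilon_t'\}$, some $\rho\in(0,1)$, and all $l\ge0$,*
$$E|X_0-G(\varepsilon_0,\dots,\varepsilon_{-l},\varepsilon'_{-l-1},\varepsilon'_{-l-2},\dots)|\le C\rho^l .$$
*(b) The density $g$ is bounded away from zero on $\mathbb I$ and is Hölder of order $\alpha\in(1/2,1]$.*

**ASSUMPTION A.2:** *For $x\in[h,1-h]$, $K_h(x,y)=h^{-1}k((x-y)/h)$, where $k$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$. For all $x\in\mathbb I$, $\int_0^1K_h(x,y)\,dy=1$. The function $K_h$ vanishes when $|x-y|>2h$, is bounded by $C/h$, and is Lipschitz on $\mathbb I^2$ with constant $C/h^2$.*

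**ASSUMPTION A.3:** *For some $\epsilon>0$, $n^{-1/2+\epsilon}\le h\le n^{-\epsilon}$, and $\mathcal J_n$ is a nonempty set of lags in $[1,(1-\epsilon)n]$. There are $r>2$ and $C$ such that, for all large $n$ and all $j\in\mathcal J_n$:*

*(a) either $X_0$ and $X_{-j}$ are independent, or $j>\ln^2n$;*

*(b) for every $l\ne0$, the distinct coordinates of $(Z_{j0},Z_{jl})$ have a joint density with $L^r$ norm at most $C$.*

For an i.i.d. series satisfying Assumption A.1, parts (a) and (b) of Assumption A.3 hold at every lag. Part (b) holds whenever the joint densities of up to four observations are uniformly bounded.

Part (b) also permits unbounded densities. Let $X_t=\Phi(Y_t)$, where $\Phi$ is the N(0,1) distribution function and $\{Y_t\}$ is a causal invertible Gaussian ARMA process with unit variance. The correlation matrices in (b) have eigenvalues bounded below by some $c>0$. At the lags in (a), their spectra are symmetric about 1 up to $o(1)$, so the eigenvalues are eventually below $2-c/2$. A Gaussian copula density is bounded in $L^r$ when the eigenvalues stay in a compact subset of $(0,r/(r-1))$. Hence (b) holds for $r$ close enough to 2.

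### 3.1. *Boundary Kernels*

HW use the jackknife kernel $K_h(x,y)=h^{-1}k_b((x-y)/h)$ when $b\equiv\min(x,1-x)/h<1$. With $\omega_l(b)\equiv\int_{-b}^1u^lk(u)\,du$, $R\equiv\omega_1/\omega_0$, and $b'\equiv b/(2-b)$,
$$k_b(u)=(1+\varrho_b)\frac{k(u)}{\omega_0(b)}-\frac{\varrho_b}{2-b}\,\frac{k(u/(2-b))}{\omega_0(b')},\qquad \varrho_b=\frac{R(b)}{(2-b)R(b')-R(b)} .$$
By construction, it integrates to one in $y$ and satisfies
$$\int_0^1K_h(x,y)(y-x)\,dy=0\qquad\text{for all }x\in\mathbb I. \tag{3.1}$$
For the quartic kernel $k(u)=\frac{15}{16}(1-u^2)^2$, we have $\omega_1(b)=\frac5{32}(1-b^2)^3$. Thus $R$ is positive and decreasing on $[0,1)$, and $\varrho_b$ is a rational function with no pole there and with limit $1/7$ at $b=1$. It is therefore Lipschitz. Since $k_1=k$, Assumption A.2 holds.

### 3.2. *Heuristics on the Linear Term*

Put $\bar g(x)\equiv\int K_h(x,y)g(y)\,dy=g(x)+O(h^\alpha)$, and define
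$$\psi(y)\equiv\int_0^1\frac{K_h(x,y)g(x)}{\bar g(x)}\,dx,\qquad\phi\equiv\psi-1,\qquad v_n\equiv E\phi^2(X_0).$$
Then $E\phi(X_0)=0$. The function $\phi_0(y)\equiv\int_0^1K_h(x,y)\,dx-1$ is bounded and vanishes on $[3h,1-3h]$. Therefore
$$\phi=\phi_0+O(h^\alpha)\quad\text{uniformly},\qquad v_n\le Ch. \tag{3.2}$$

At an independent lag, the smoothed joint density is exactly $\bar g\otimes\bar g$, so the smoothing biases cancel in (2.1). What remains of $n_j\hat{\mathcal I}_n(j)$ is, to leading order, a constant, a degenerate quadratic form of size $h^{-1}$, and the linear term
$$\Lambda_j\equiv\sum_{t=j+1}^n\phi(X_t)\phi(X_{t-j})+\sum_{t=1}^nc_{jt}\,\phi(X_t), \tag{3.3}$$
where $c_{jt}\equiv\mathbb 1(t>j)+\mathbb 1(t\le n-j)-2n_j/n$. Note that $\sum_tc_{jt}=0$.

HW's Lemma A.6 discards the linear term on the ground that $\int K_h(x,y)\,dx=1$ for large $n$. This is true at each fixed interior $y$. It is not true in the boundary strips, which contain on the order of $nh$ observations. We shall see that (3.1) forces $v_n\asymp h$. For i.i.d. data, the first sum in (3.3) then has standard deviation of order $n^{1/2}h$, which dominates $h^{-1}$ when $nh^4\to\infty$. The statistic $\hat\Lambda_j$ estimates $\Lambda_j$ with an error of order about $h^{-1/2}$, which is small enough.

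### 3.3. *Joint Normality of the Corrected Estimators*

Let $\kappa_i\equiv\int k^i$, $A_n\equiv\iint K_h^2$, and $J(u,u')\equiv2k(u)k(u')-(k*k)(u)\,(k*k)(u')$. Define
$$\sigma^2\equiv2\int_{\mathbb R^2}J^2,\qquad d_n(j)\equiv(A_n-1)^2+\frac{2j}n(A_n-1),\qquad \beta\equiv\Big(\frac23\kappa_3^2-\frac32\kappa_2^4\Big)\Big(\int_0^1\frac{dx}{g(x)}\Big)^2,$$
and
$$\mathcal T_n^c(j)\equiv\sigma^{-1}\big[2hn_j\hat{\mathcal I}_n^c(j)+hd_n(j)\big]. \tag{3.4}$$
We have $\sigma>0$ because $\int J=1$. Neither $\sigma$ nor $d_n(j)$ depends on the law of the series.

The constants $\sigma^2$ and $A_n$ are those of HW, except that we integrate over the whole supports of $k*k$ and $k_b$, which extend beyond $[-1,1]$. The second term of $d_n(j)$ matters only when $j/n$ does not vanish. For the quartic kernel, $\kappa_2=5/7$ and $\kappa_3=1125/2002$, so $\beta<0$.

For a random vector $Y$ in $\mathbb R^p$, let $\mathcal D(Y)\equiv\sup_R|P(Y\in R)-P(\mathbf N\in R)|$. Here $\mathbf N\sim\mathrm N(\mathbf 0,\mathbf I_p)$, and $R$ ranges over all products of intervals. Our main result is the following.

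**THEOREM 3.1:** *Suppose Assumptions A.1–A.3 hold, and put $p\equiv|\mathcal J_n|$.*

*(a) There are $\delta>0$ and nonrandom numbers $\mu_n(j)$ satisfying, uniformly in $j\in\mathcal J_n$,*
$$\mu_n(j)=\frac{\beta+O(n^{-\delta})}{\sigma n_jh^3}+O(n^{-\delta}), \tag{3.5}$$
*such that*
$$\mathcal D\big(\{\mathcal T^c_n(j)-\mu_n(j)\}_{j\in\mathcal J_n}\big)\le Cn^{-\delta}.$$

*(b) If $nh^3/\sqrt{\ln2p}\to\infty$, then $\mathcal D(\{\mathcal T_n^c(j)\}_{j\in\mathcal J_n})\to0$. If $\beta\ne0$, the converse also holds.*

Thus the entropy correlogram needs no analog of Bartlett's formula. For the transformed Gaussian autoregressions described above, its values at the lags between $\ln^2n$ and $(1-\epsilon)n$ have the same joint approximation as for an i.i.d. series.

### 3.4. *The Uncorrected Estimator*

Let $\mathcal T_n(j)$ be (3.4) with $\hat{\mathcal I}_n(j)$ in place of $\hat{\mathcal I}^c_n(j)$.

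**THEOREM 3.2:** *Suppose $\{X_t\}$ is i.i.d., Assumptions A.1(b) and A.2 and condition (3.1) hold, and $n^{-1/2+\epsilon}\le h\le n^{-\epsilon}$ for some $\epsilon>0$. Fix $j\ge1$. Then $v_n\asymp h$, and the following statements hold.*

*(a) If $nh^4\to\infty$, then*
$$\frac{n_j\hat{\mathcal I}_n(j)+d_n(j)/2}{n^{1/2}v_n}\xrightarrow{d}\mathrm N(0,1).$$
*In particular, no nonrandom centering makes $hn_j\hat{\mathcal I}_n(j)$ bounded in probability.*

*(b) If $\beta\neq0$, then $\mathcal T_n(j)\xrightarrow{d}\mathrm N(0,1)$ if and only if $nh^3\to\infty$ and $nh^4\to0$.*

Uniform i.i.d. data, the quartic jackknife kernel, and $h=n^{-1/5}$ satisfy every hypothesis of HW's Theorem 3.1. By part (a), they violate its conclusion, whatever constants are used for the mean and variance. This finding concerns the normal limit. We make no claim about the size of the discrepancy in small samples, or about the accuracy of the bootstrap test that HW recommend.

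## 4. SIMULTANEOUS TESTING AND LAG IDENTIFICATION

Fix a level $\vartheta\in(0,1)$, and put $z_p\equiv\Phi^{-1}((1-\vartheta)^{1/p})$.

**THEOREM 4.1:** *Suppose Assumptions A.1–A.3 hold and $nh^3/\sqrt{\ln 2p}\to\infty$, where $p=|\mathcal J_n|$.*

*(a) $P[\max_{j\in\mathcal J_n}\mathcal T_n^c(j)>z_p]\to\vartheta$. If $p\to\infty$, then for every $x$,*
$$P\Big[\sqrt{2\ln p}\,\max_{j\in\mathcal J_n}\mathcal T_n^c(j)-2\ln p+\tfrac12\ln(4\pi\ln p)\le x\Big]\to\exp(-e^{-x}).$$

*(b) Part (a) and the convergence in Theorem 3.1(b) remain true if $2\hat{\mathcal I}_n^c(j)$ in (3.4) is replaced by the Granger–Lin measure $1-\exp[-2\hat{\mathcal I}^c_n(j)]$.*

*(c) Suppose the set $\mathcal L$ of lags at which the pair is dependent is finite, and $f_j$ is continuous and positive on $\mathbb I^2$ for $j\in\mathcal L$. Suppose $\mathcal J_n=\{1,\dots,P_n\}\setminus\mathcal L$, where $P_n\to\infty$. Then*
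$$P\big[\{j\le P_n:\mathcal T_n^c(j)>z_{P_n}\}=\mathcal L\big]\to1-\vartheta .$$

Part (a) gives a simultaneous band that needs neither resampling nor a long-run variance estimator. Part (c) shows that, for models with finitely many dependent lags, the band recovers exactly those lags with asymptotic probability $1-\vartheta$.

## 5. CONCLUSION

After a first-order correction, and under Assumptions A.1–A.3, kernel entropy measures at independent or distant lags of a dependent series behave jointly like independent normal variables. When $\beta\neq0$, we have found the exact relation between the bandwidth and the number of lags under which the distribution-free centering applies. Data-driven bandwidths, estimated residuals, and marginal densities that approach zero are not covered.

## APPENDIX A: PROOFS OF THEOREMS

*Conventions.* On vectors, $|\cdot|$ is the maximum norm. We write $Y\prec x_n$, or $Y=O_\prec(x_n)$, if $\|Y\|_q\le C_{q,\zeta}\,n^\zeta x_n$ for all $q\ge1$ and $\zeta>0$, uniformly in any indices carried by $Y$. This relation is preserved by sums, products, conditional expectations, and maxima over polynomially many indices. A quantity is *negligible* if it is $\prec n^{-D}$ for every $D$. The number $\delta>0$ may decrease between appearances, and $n$ is large.

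*A common form for the three logarithmic sums.* We consider points $W_s\in\mathbb I^d$, $s\in S$, and a set $T\subset S$, in the following cases:

- $d=2$, $W_s=Z_{js}$, and $S=T=\{j+1,\dots,n\}$;
- $d=1$, $W_s=X_s$, $S=\{1,\dots,n\}$, and $T=\{j+1,\dots,n\}$ or $T=\{1,\dots,n-j\}$.

Put $N\equiv|S|-1\asymp n$ and $\lambda\equiv nh^d\ge n^{2\epsilon}$. Let $K$, $\pi$, and $\bar\pi$ be the $d$-fold products of $K_h$, $g$, and $\bar g$. Define
$$a(w,w')\equiv\frac{K(w,w')}{\bar\pi(w)}-1,\qquad \bar a(w)\equiv\int a(z,w)\pi(z)\,dz,\qquad B(w,w')\equiv\int a(z,w)a(z,w')\pi(z)\,dz,$$
$$H(w,w')\equiv a(w,w')+a(w',w)-\bar a(w)-\bar a(w')-B(w,w').$$
Then $\bar a=\phi$ for $d=1$, and $\bar a=\psi\otimes\psi-1$ for $d=2$. Each of $a(w,\cdot)$, $B(w,\cdot)$, and $H(w,\cdot)$ integrates to zero against $\pi$. The functions $|a|$, $|H|$, and $\int|a(z,w)a(z,w')|\pi(z)\,dz$ are all bounded by a constant times
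$$M(w,w')\equiv1+h^{-d}\,\mathbb 1(|w-w'|\le4h).$$

Let $\ell$ be a smooth, compactly supported function with $\ell(x)=\ln(1+x)$ for $|x|\le1/2$. Put
$$U(w)\equiv N^{-1}\sum_{s\in S}a(w,W_s),\qquad U_t\equiv N^{-1}\sum_{s\in S,\,s\ne t}a(W_t,W_s),\qquad L\equiv\sum_{t\in T}\ell(U_t).$$
The leave-one-out density estimate at $W_t$ equals $\bar\pi(W_t)(1+U_t)$. Let $\mathcal S_j$ be the bivariate $L$ minus the two univariate ones. Since $\bar\pi=\bar g\otimes\bar g$ for $d=2$,
$$n_j\hat{\mathcal I}_n(j)=\mathcal S_j\qquad\text{whenever all }|U_t|\le1/2. \tag{A1}$$
In (2.2) we likewise replace $\hat g$ by $\max(\hat g,\frac12\min g)$. Finally, put
$$Q_j\equiv(n_j-1)^{-1}\sum_{j<s<t\le n}H(Z_{jt},Z_{js}),\qquad F_j\equiv2h(Q_j-EQ_j)/\sigma .$$

*Localization.* We use the approximation of Hörmann and Kokoszka (2010). Let $m\equiv\lfloor\ln^2n\rfloor\prec1$. Take independent copies $\varepsilon'_{i,1},\varepsilon'_{i,2},\dots$ of $\varepsilon_0$, independently for each $i$, and set
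$$\eta_i\equiv(\varepsilon_i,\varepsilon'_{i,1},\varepsilon'_{i,2},\dots),\qquad X_t'\equiv G(\varepsilon_t,\dots,\varepsilon_{t-m},\varepsilon'_{t,1},\varepsilon'_{t,2},\dots).$$
The $\eta_i$ are i.i.d., $X_t'$ has density $g$, and $X_t-X_t'$ is negligible. The statistics $\mathcal S_j$, $Q_j$, $\Lambda_j$, $\hat\Lambda_j$, and $U_t$ are Lipschitz in the sample, with constants polynomial in $n$. Replacing $X$ by $X'$ therefore changes them negligibly. We make this replacement and drop the primes.

If $j>m$, then $Z_{jt}$ now has density $\pi$ exactly. If $j\le m$ and $j\in\mathcal J_n$, it is within a negligible distance of a vector with density $\pi$. The functions whose expectations we evaluate are polynomially Lipschitz, so using $\pi$ causes only negligible errors, which we do not display. Upper bounds on probabilities of events of the form $\{|\cdot|\le ch\}$ carry over from the original process on increasing $c$ by one.

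In particular, Hölder's inequality and Assumption A.3(b) give, with $\gamma\equiv1-2/r>0$,
$$\sup_wP(|W_t-w|\le5h)\le Ch^d,\qquad EM(W_s,W_t)\le Ch^{-d/r}\le Ch^{\gamma-1}\quad(s\ne t). \tag{A2}$$
Here we use the fact that taking marginals does not increase the $L^r$ norm of a density on a unit cube.

Each $W_t$ is a function of $\{\eta_i:i\in I_t\}$, where $I_t$ is a union of $d$ intervals of $m+1$ integers. Write $s\sim t$ if $I_s$ meets $I_t$. Each $t$ has $O(m)$ such neighbors, and each $i$ belongs to $O(m)$ of the sets $I_t$.

*Two inequalities.* Split $S$ into $O(m)$ classes of independent points and apply Bernstein's inequality in each. If $|\varphi_t|\le D_1$ and $E\varphi_t^2(W_t)\le D_2$, this gives
$$\sum_t[\varphi_t(W_t)-E\varphi_t(W_t)]\prec\sqrt{nD_2}+D_1. \tag{A3}$$
By a polynomial grid, (A3) also holds for the supremum over a parameter in a cube on which $\varphi_t$ depends in a polynomially Lipschitz way.

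For a function $F$ of independent variables $\eta_i$, let $F^i$ be its value after $\eta_i$ is replaced by an independent copy $\eta_i^*$, and put $\Delta_iF\equiv F-F^i$. Theorem 2 of Boucheron, Bousquet, Lugosi, and Massart (2005), with Jensen's inequality, gives
$$\|F-EF\|_q\le C_q\Big\|\Big(\sum_i(\Delta_iF)^2\Big)^{1/2}\Big\|_q,\qquad q\ge2. \tag{A4}$$

From (A2) and (A3) we obtain
$$\sup_w|U(w)|\prec\lambda^{-1/2},\qquad \sup_w\frac1n\sum_{t\in S}\Big[M(w,W_t)+\sum_{i\in I_t}M(w,W_t^i)\Big]\prec1. \tag{A5}$$
For the second bound, enlarge the radius to $5h$ on the grid and treat each offset $t-i$ separately. For a fixed offset, the points $W_t^i$ have the same marginal law and dependency graph as the $W_t$.

By (A5), outside an event of negligible probability, (A1) holds for all $j\in\mathcal J_n$ and the truncation of $\hat g$ is inactive.

**PROOF OF THEOREM 3.1:** We first state five lemmas, which are proved in Appendix B. The first four hold under Assumptions A.1–A.3, uniformly over lags in $\mathcal J_n$.

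**LEMMA A.1:** $\mathcal S_j-E\mathcal S_j=\Lambda_j+Q_j-EQ_j+O_\prec(n^{-1/2}h^{-2}+h^{-1/2})$.

**LEMMA A.2:** *The numbers $\mu_n(j)\equiv\sigma^{-1}[2hE\mathcal S_j+hd_n(j)]$ satisfy (3.5).*

**LEMMA A.3:** $\hat\Lambda_j-\Lambda_j\prec h^{-1/2}$.

**LEMMA A.4:** *For some $\delta>0$,*
$$\Delta_iF_j\prec n^{-1/2},\qquad\sum_{l\ne i}|\Delta_i\Delta_lF_j|\prec n^{-\delta},\qquad \operatorname{cov}(F_j,F_{j'})=\mathbb 1(j=j')+O(n^{-\delta}). \tag{A6}$$

**LEMMA A.5:** *Let $F$ consist of $p\le n$ bounded, centered functions of at most $2n$ independent variables. If (A6) holds, then $\mathcal D(F)\le Cn^{-\delta'}$ for some $\delta'>0$.*

We also use Nazarov's inequality (Chernozhukov, Chetverikov, and Kato (2017, Lemma A.1)), applied to $(\mathbf N,-\mathbf N)$. If $R'$ is obtained by moving each face of a rectangle $R$ by at most $\zeta$, then
$$|P(\mathbf N\in R')-P(\mathbf N\in R)|\le C\zeta\sqrt{\ln2p}. \tag{A7}$$

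(a) By (A1) and Lemmas A.1 and A.3, outside an event of negligible probability,
$$\mathcal T_n^c(j)=\mu_n(j)+F_j+O_\prec\big((nh^2)^{-1/2}+h^{1/2}\big).$$
By Markov's inequality, the largest remainder is at most $n^{-\delta}$ with probability $1-O(n^{-1})$. Lemmas A.2, A.4, and A.5, together with (A7), give the result.

(b) Sufficiency follows from (a), (3.5), and (A7). For necessity, suppose that $\beta\ne0$ and that $nh^3\le C\sqrt{\ln2p}$ along a subsequence. By (3.5), all the $\mu_n(j)$ then have the sign of $\beta$ and modulus at least $c/\sqrt{\ln2p}$.

Choose $y\ge0$ with $\Phi(y)^p=1/2$. Then $1+y\asymp\sqrt{\ln 2p}$ and $p[1-\Phi(y)]\ge1/2$. Since $\Phi'(y)\ge c(1+y)[1-\Phi(y)]$, the derivative of $p\ln\Phi(x)$ is at least $c(1+y)$ for $|x-y|\le1/(1+y)$. Hence $\prod_j\Phi(y-\mu_n(j))$ stays away from $1/2$. By (a), so does $P[\max_j\mathcal T_n^c(j)\le y]$, and $\mathcal D$ does not tend to zero. *Q.E.D.*

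**PROOF OF THEOREM 3.2:** Put $q(y)\equiv y(1-y)$. By (3.1),
$$\int\phi_0q=\iint K_h(x,y)[q(y)-q(x)]\,dy\,dx=-\iint K_h(x,y)(y-x)^2\,dy\,dx=-h^2\!\int u^2k(u)\,du+O(h^3).$$
The integral of $q^2$ over the support of $\phi_0$ is at most $18h^3$. The Cauchy–Schwarz inequality therefore gives $\int\phi_0^2\ge ch$. Since $\alpha>1/2$, (3.2) yields $v_n\asymp h$.

Assumptions A.1 and A.3 hold with $X_t=\varepsilon_t$ and $\mathcal J_n=\{j\}$. Since $\sum_tc_{jt}^2\le C$, the second sum in (3.3) is $o_P(1)$. The first sum has bounded, uncorrelated, $j$-dependent terms and variance $n_jv_n^2\to\infty$. Let $Y_n$ be its standardized version.

For a centered $j$-dependent sum with unit variance, the Kolmogorov distance to N(0,1) is at most $C_j$ times the sum of the absolute third moments (Chen and Shao (2004, Theorem 2.6)). Here this bound is $O(n^{-1/2}v_n^{-1})$, so $Y_n\xrightarrow{d}\mathrm N(0,1)$. Lemma A.1 gives
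$$\mathcal T_n(j)=\mu_n(j)+F_j+s_nY_n+o_P(1),\qquad s_n\equiv2hn_j^{1/2}v_n/\sigma\asymp(nh^4)^{1/2},$$
and $F_j\xrightarrow{d}\mathrm N(0,1)$ by Lemmas A.4 and A.5. Together with (3.5), this proves (a) and the sufficiency in (b).

For necessity, suppose $\mathcal T_n(j)\xrightarrow{d}\mathrm N(0,1)$, and take a subsequence along which $s_n\to s\in[0,\infty]$. Part (a) excludes $s=\infty$.

Suppose $0<s<\infty$, so that $\mu_n(j)\to0$. The proof of Lemma A.4 shows that neighboring pairs contribute $o(1)$ to $F_j$ in $L^2$. For $t_1\not\sim t_2$, the expectation $E[H(Z_{jt_1},Z_{jt_2})\phi(X_t)\phi(X_{t-j})]$ vanishes unless $t\sim t_1$ and $t\sim t_2$. There are $O(nm^2)$ such triples, and each contributes at most $Ch^{-1}v_n$ in modulus. Hence $\operatorname{cov}(F_j,Y_n)\to0$.

Both $F_j^2$ and $Y_n^2$ are uniformly integrable, because $F_j$ and $Y_n$ converge to N(0,1) along with their second moments. Any limit law of $F_j+s_nY_n$ thus has second moment $1+s^2$, a contradiction. It follows that $nh^4\to0$. Then $\mu_n(j)\to0$ is necessary, and by (3.5) this requires $nh^3\to\infty$. *Q.E.D.*

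**PROOF OF THEOREM 4.1:** (a) Apply Theorem 3.1(b) and the classical limit for the maximum of independent normal variables.

(b) With probability tending to one, $\max_j|\hat{\mathcal I}_n^c(j)|\le C/(nh^2)$. The replacement then changes each statistic by at most $C/(nh^3)$, and (A7) applies.

(c) Fix $j\in\mathcal L$. Inequality (A3) does not use independence within the pair. With uniform continuity, it gives $\max_t|\hat f_{jt}-f_j(Z_{jt})|\to0$ and $\max_t|\hat g_t-g(X_t)|\to0$ in probability. By the ergodic theorem for the original process, $\hat{\mathcal I}_n(j)\to\mathcal I(j)>0$ in probability. Also $\hat\Lambda_j/n_j\to0$ in probability, by (3.2) and (B5) below.

Hence $\mathcal T_n^c(j)\ge cnh>z_{P_n}$ with probability tending to one. By Theorem 3.1(b), the probability that no lag in $\mathcal J_n$ is selected is $(1-\vartheta)^{p/P_n}+o(1)$, which tends to $1-\vartheta$. *Q.E.D.*

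## APPENDIX B: PROOFS OF TECHNICAL LEMMAS

Call a configuration *nearby* if it is obtained from $\{W_s\}$ by moving $O(m)$ points to arbitrary positions. Resampling one $\eta_i$ amounts to $O(m)$ successive one-point moves between nearby configurations.

**PROOF OF LEMMA A.1:** In a nearby configuration, regard $L$ as a function of the position $w$ of the point with index $\tau$. For $t\ne\tau$, $U_t$ depends on $w$ only through the summand $a(W_t,w)/N$. We use the global bounds
$$\ell(x)=x+O(x^2),\qquad \ell(x+y)=\ell(x)+(1-x)y+O(x^2|y|+y^2).$$
Each summand $a/N$ is $O(\lambda^{-1})$. By (A5), the moved and omitted points can therefore be restored in the terms involving $w$ at a cost of $O_\prec(\lambda^{-1})$. We obtain
$$L=\text{const}+\mathbb 1(\tau\in T)\,U(w)+N^{-1}\sum_{t\in T}a(W_t,w)[1-U(W_t)]+O_\prec(\lambda^{-1}). \tag{B1}$$
Here "const" does not depend on $w$, the other terms use the unmoved sample, and the error is uniform in $w$ and in the configuration.

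*The case $d=1$.* By (A3) and (A5), the right side of (B1) is $\text{const}+(n_j/n)\phi(w)+O_\prec(\lambda^{-1/2})$. Thus $\Delta_i[L-(n_j/n)\sum_s\phi(X_s)]\prec(nh)^{-1/2}$, and (A4) gives
$$L-EL=\frac{n_j}n\sum_{s=1}^n\phi(X_s)+O_\prec(h^{-1/2}). \tag{B2}$$

*The case $d=2$.* By the definition of $H$, as a function of $w$,
$$\sum_s\bar a(W_s)+Q_j=\text{const}+U(w)+N^{-1}\sum_ta(W_t,w)-N^{-1}\sum_sB(w,W_s)+O_\prec(\lambda^{-1}).$$
Subtracting this from (B1) leaves $\text{const}-V(w)+O_\prec(\lambda^{-1})$, where
$$V(w)\equiv N^{-1}\sum_ta(W_t,w)U(W_t)-N^{-1}\sum_sB(w,W_s).$$
We claim that $\sup_w|V(w)|\prec\lambda^{-1}$.

The second sum in $V(w)$ has mean zero. On expanding $U(W_t)$ in the first, only the $O(nm)$ pairs $s\sim t$ have nonzero mean, and each contributes at most $CN^{-2}h^{-2}$. Hence $EV(w)\prec\lambda^{-1}$.

Next put $\Xi(w,w')\equiv N^{-1}\sum_ta(W_t,w)a(W_t,w')-B(w,w')$. If $|w-w'|\le4h$, its summands are $O(h^{-4})$ with second moment $O(h^{-6})$. Otherwise $K(\cdot,w)K(\cdot,w')=0$, and they are $O(h^{-2})$ with second moment $O(h^{-2})$. So (A3) gives $\sup|\Xi|/M\prec\lambda^{-1/2}$. Direct subtraction shows that
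$$V^i(w)-V(w)=N^{-1}\!\!\sum_{t:\,i\in I_t}\!\big[a(W_t^i,w)U^i(W_t^i)-a(W_t,w)U^i(W_t)+\Xi(w,W_t^i)-\Xi(w,W_t)\big].$$
Using $M^2\le Ch^{-2}M$ and (A5), we find
$$\sum_i[\Delta_iV(w)]^2\prec\lambda^{-1}N^{-2}\,nh^{-2}\le C\lambda^{-2}.$$
The claim follows from (A4) and a polynomial grid in $w$.

Consequently $\Delta_i[L-\sum_s\bar a(W_s)-Q_j]\prec\lambda^{-1}$, and (A4) gives
$$L-EL=\sum_{s>j}[\psi(X_s)\psi(X_{s-j})-1]+Q_j-EQ_j+O_\prec(n^{1/2}\lambda^{-1}).$$
Subtracting the two versions of (B2) produces $\Lambda_j$ and proves the lemma. *Q.E.D.*

**PROOF OF LEMMA A.2:** Fix $t$ and put $Y(w)\equiv N^{-1}\sum_{s\not\sim t}a(w,W_s)$. By (A2), $E|U_t-Y(W_t)|\prec h^{\gamma-1}/n$. Since $\ell$ is Lipschitz, we may replace $U_t$ by $Y(W_t)$ at this cost. The function $Y$ is independent of $W_t$, with $EY(w)=0$ and $Y(w)\prec\lambda^{-1/2}$.

Let $\nu_i(w)\equiv\int a^i(w,z)\pi(z)\,dz=O(h^{-d(i-1)})$. For $i=2,3$,
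$$EY^i(w)=N^{1-i}\nu_i(w)+\theta_i(w),\qquad\int|\theta_i|\,\pi\prec h^{\gamma-1}/n.$$
To see this, expand the power. Only tuples that are connected under $\sim$ contribute. Those with equal indices give the main term, apart from $O(m)$ missing summands. There are $O(nm^{i-1})$ others, and each contains two indices $s\ne s'$. After integration in $w$, each is at most $CN^{-i}h^{-d(i-2)}EM(W_s,W_{s'})$, and (A2) applies.

The fourth cumulant of $Y(w)$ involves $O(nm^3)$ connected tuples, each contributing $O(N^{-4}h^{-3d})$. Hence $EY^4=3(EY^2)^2+O_\prec(\lambda^{-3})$. Also $\theta_2(w)\prec\lambda^{-1}$. Since $\ell(x)=x-x^2/2+x^3/3-x^4/4+O(|x|^5)$ on $\mathbb R$,
$$E\ell(U_t)=-\frac1{2N}\int\nu_2\pi+\frac1{N^2}\int\Big(\frac{\nu_3}3-\frac{3\nu_2^2}4\Big)\pi+O_\prec\Big(\frac{h^{\gamma-1}}n+\lambda^{-5/2}\Big). \tag{B3}$$

We have $\int\nu_2\pi=\tilde A^d-1$, where $\tilde A\equiv\iint K_h^2(x,y)g(x)g(y)\bar g^{-2}(x)\,dx\,dy$. Put $D(x,y)\equiv\ln g(y)-\ln g(x)$. On the support of $K_h$, $g(y)/g(x)=1+D+O(h^{2\alpha})$, and so
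$$\tilde A=A_n+\iint\Big[K_h^2(x,y)-2K_h(x,y)\int K_h^2(x,z)\,dz\Big]D(x,y)\,dx\,dy+O(h^{2\alpha-1}).$$
On $[h,1-h]^2$ the bracket is symmetric and $D$ is antisymmetric, so this square contributes zero. The rest of the support has area $O(h^2)$, and the integrand there is $O(h^{\alpha-2})$. Therefore
$$\tilde A=A_n+O(h^{2\alpha-1}),\qquad h(\tilde A^2-A_n^2)=O(h^{2\alpha-1}). \tag{B4}$$

For $d=2$ and $w\in[h,1-h]^2$, a change of variables gives $\nu_i(w)=[h^2\pi(w)]^{1-i}[\kappa_i^2+O(h^\alpha)]$ for $i=2,3$. The remaining $w$ have measure $O(h)$. So the second integral in (B3) equals $h^{-4}[\beta/2+O(h^\alpha)]$, and
$$2hEL=-h(A_n^2-1)+\frac{\beta+O(n^{-\delta})}{n_jh^3}+O(n^{-\delta}).$$
For $d=1$ that integral is $O(h^{-2})$, and $2hEL=-h(A_n-1)n_j/n+O(n^{-\delta})$. The lemma follows because $A_n^2-1-2(A_n-1)n_j/n=d_n(j)$. *Q.E.D.*

**PROOF OF LEMMA A.3:** Put $e\equiv\hat\psi-\psi$. Replace $\hat g$ by $\bar g$ in (2.2), using (A5), and then apply (A3). This gives
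$$\sup_y|e(y)|\prec(nh)^{-1/2}. \tag{B5}$$
When the truncation is inactive, $\sum_{s=1}^n\hat\psi(X_s)=n$. Up to a negligible error, $\hat\Lambda_j$ is therefore (3.3) with $\phi+e$ in place of $\phi$. So $\hat\Lambda_j-\Lambda_j$ equals, up to such an error,
$$\mathcal R\equiv\sum_{t>j}(e\otimes\phi+\phi\otimes e+e\otimes e)(Z_{jt})+\sum_tc_{jt}\,e(X_t).$$

*Fluctuation.* The function $\hat\psi(y)$ is the integral of $K_h(\cdot,y)$ against a measure with atoms at the observations. Moving one observation from $x$ to $x'$ changes $\hat g(z)$ by at most $C[M(z,x)+M(z,x')]/n$. By (A5), it changes that measure by $O_\prec(1/n)$ in total variation.

In any nearby configuration, $e$ therefore changes by $\dot e(y)=\int K_h(z,y)\,\xi(dz)$, where the signed measure $\xi$ has total variation $O_\prec(1/n)$, uniformly in the configuration. Hence
$$\sup|\dot e|\prec(nh)^{-1},\qquad\int|\dot e|g\prec n^{-1},\qquad\sum_t|\dot e(X_t)|\prec1. \tag{B6}$$

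The sums $\sum_tc_{jt}K_h(z,X_t)$, $\sum_{t>j}K_h(z,X_t)\phi(X_{t-j})$, and $\sum_{t>j}\phi(X_t)K_h(z,X_{t-j})$ have mean zero. By (A3), they are $O_\prec((n/h)^{1/2})$ uniformly in $z$. Integrating them against $\xi$ shows that adding $\dot e$ to $e$ changes the terms of $\mathcal R$ that are linear in $e$ by $O_\prec((nh)^{-1/2})$. By (B5) and (B6), the same bound holds for the quadratic term, and for the effect of then moving the $O(m)$ evaluation points. Thus (A4) gives $\mathcal R-E\mathcal R\prec h^{-1/2}$.

*Mean of the first sum.* Let $\tilde e$ be $e$ recomputed after resampling all the $\eta_i$ on which $Z_{jt}$ depends. It has the law of $e$, is independent of $Z_{jt}$, and satisfies $\sup|e-\tilde e|\prec(nh)^{-1}$. Since $E\phi(X_0)=0$ and $v_n\le Ch$,
$$E(e\otimes\phi+\phi\otimes e)(Z_{jt})\prec\frac{h^{1/2}}{nh},\qquad E(e\otimes e)(Z_{jt})=E\Big(\int eg\Big)^2+O_\prec((nh)^{-3/2}).$$
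The same argument gives $E\int eg=Ee(X_t)+O_\prec((nh)^{-1})$ for each $t\le n$. Because $\sum_tEe(X_t)$ is negligible, $E\int eg\prec(nh)^{-1}$. By (A4) and (B6), $\operatorname{var}(\int eg)\prec n^{-1}$. As $nh^2\ge1$, the first sum in $\mathcal R$ has mean $O_\prec(h^{-1/2})$.

*Mean of the second sum.* Replace $\eta_i$ by $\eta_{i+n}$ for $1-m\le i\le0$. This moves only $X_1,\dots,X_m$, so by the bounds above it changes the sum by $O_\prec((nh)^{-1/2})$. The law of the new sample is invariant under cyclic shifts, and $e$ is a symmetric function of the sample. For the new sample, $Ee(X_t)$ therefore does not depend on $t$. Since $\sum_tc_{jt}=0$, the new sum has mean zero. *Q.E.D.*

**PROOF OF LEMMA A.4:** Here $d=2$.

*Differences.* By (A3), $\sup_w|N^{-1}\sum_sH(w,W_s)|\prec\lambda^{-1/2}$, and the same holds in nearby configurations. Hence $\Delta_iQ_j\prec\lambda^{-1/2}$ and $\Delta_iF_j\prec n^{-1/2}$.

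Fix $i$. There are $O(m)$ indices $l$ that lie with $i$ in a common set $I_t$. For these, the bound on first differences gives $\Delta_i\Delta_lQ_j\prec\lambda^{-1/2}$. For every other $l$,
$$\Delta_i\Delta_lQ_j=N^{-1}\sum_{t:\,i\in I_t}\ \sum_{s:\,l\in I_s}\big[H(W_t,W_s)-H(W_t^i,W_s)-H(W_t,W_s^l)+H(W_t^i,W_s^l)\big].$$
By (A5), the moduli of these terms sum over $l$ to $O_\prec(1)$. Therefore $\sum_{l\ne i}|\Delta_i\Delta_lF_j|\prec h\le n^{-\epsilon}$.

*Covariances.* The part of $Q_j$ with $s\sim t$ has $O(nm)$ summands. Each is $O(\lambda^{-1})$ and is independent of all but $O(m^2)$ others. Its variance is thus $O_\prec(h^{-2}\lambda^{-1})$. By the Cauchy–Schwarz inequality, it suffices to treat the remaining part, which is centered.

The covariance of these parts for lags $j$ and $j'$ is $[(n_j-1)(n_{j'}-1)]^{-1}$ times a sum of terms $E[H(Z_1,Z_2)H(Z_3,Z_4)]$. Here $Z_1,Z_2$ are pairs at lag $j$, and $Z_3,Z_4$ are pairs at lag $j'$. Join two of these four vectors if they share an $\eta_i$. Then $Z_1$ is not joined to $Z_2$, nor $Z_3$ to $Z_4$.

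A term with an isolated vertex vanishes. There are $O(nm^3)$ terms with a connected graph, and each is $O(h^{-2})$ by the Cauchy–Schwarz inequality. They contribute $O_\prec(h^{-2}/n)$.

In the remaining $O(n^2m^2)$ terms, after relabeling, $(Z_1,Z_3)$ is independent of $(Z_2,Z_4)$. Suppose $Z_3$ contains an observation $X_l$ that is not a coordinate of $Z_1$; the corresponding case for $Z_4$ and $Z_2$ is symmetric. Let $f(z,x)$ be the density of $(Z_1,X_l)$ for the original process. Assumption A.3(b) gives $\|f\|_r\le C$. Conditioning on $(Z_2,Z_4)$, and using Hölder's inequality in $x$ and then (A2), we obtain
$$P(|Z_1-Z_2|\le4h,\ |Z_3-Z_4|\le4h)\le Ch^{1-1/r}\,E\!\int_{|z-Z_2|\le5h}\!\|f(z,\cdot)\|_r\,dz\le Ch^{3-1/r}.$$
Such a term is therefore at most $CE[M(Z_1,Z_2)M(Z_3,Z_4)]\le Ch^{-1-1/r}$ in modulus. Together these terms contribute $O_\prec(h^{-2}h^{1-1/r})$.

The only terms left have $j=j'$, $Z_3=Z_1$, and $Z_4=Z_2$. They contribute $[\frac12+O(m/n)]\iint H^2\pi\pi$. For $w\in[6h,1-6h]^2$,
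$$H(w,w')=\frac{J((w-w')/h)}{h^2\pi(w)}+O\big(1+h^\alpha M(w,w')\big),$$
and the remaining $w$ have measure $O(h)$. Hence $h^2\iint H^2\pi\pi=\sigma^2/2+O(h^\alpha)$. Multiplying all contributions by $4h^2/\sigma^2$ completes the proof. *Q.E.D.*

**PROOF OF LEMMA A.5:** We may assume $\delta\le1/2$. Number the variables $\eta_1,\eta_2,\dots$, and put $Y_l\equiv E(\Delta_lF\mid\eta_1,\dots,\eta_l,\eta_l^*)$.

If $D_l$ is the $l$th martingale difference of $F$, then $Y_l=\Delta_lD_l$, and $D_l$ integrates to zero in $\eta_l$. Since $\eta_l$ and $\eta_l^*$ are exchangeable, every bounded function $\Theta$ of the $\eta_i$ satisfies
$$E(F_j\Theta)=\sum_lE(D_{lj}\Theta)=\tfrac12\sum_lE(Y_{lj}\,\Delta_l\Theta). \tag{B7}$$
In particular, $\Gamma_{jj'}\equiv\frac12\sum_lY_{lj}\Delta_lF_{j'}$ has mean $\operatorname{cov}(F_j,F_{j'})$.

*Concentration of $\Gamma$.* This matrix is a function of the independent pairs $(\eta_i,\eta_i^*)$. Let $\tilde\Delta_i$ denote the change caused by replacing the $i$th pair with an independent copy $(\tilde\eta_i,\tilde\eta_i^*)$. The family $\{\tilde\Delta_i\Delta_lF\}_{l\ne i}$ has the law of $\{\Delta_i\Delta_lF\}_{l\ne i}$.

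For $l<i$, $\tilde\Delta_iY_l=0$. For $l>i$, $\tilde\Delta_iY_l=E(\tilde\Delta_i\Delta_lF\mid\mathcal G_l)$, where $\mathcal G_l$ is generated by $\eta_1,\dots,\eta_l$, $\tilde\eta_i$, and the whole sequence $\eta^*$. The dual form of Doob's maximal inequality states that $\|\sum_lE(\xi_l\mid\mathcal G_l)\|_q\le q\|\sum_l\xi_l\|_q$ for nonnegative $\xi_l$. It gives $\sum_{l\ne i}|\tilde\Delta_iY_{lj}|\prec n^{-\delta}$.

All the $Y_{lj}$ and $\Delta_lF_{j'}$, and their resampled versions, are $O_\prec(n^{-1/2})$. Separating the term $l=i$, we get $\tilde\Delta_i\Gamma_{jj'}\prec n^{-1}+n^{-1/2-\delta}$. By (A4) and (A6),
$$\max_{j,j'}|\Gamma_{jj'}-\mathbb 1(j=j')|\prec n^{-\delta}.$$

*Interpolation.* For smooth $\varphi$, let $[\varphi]_i$ be the supremum of the sum of the moduli of all its partial derivatives of order $i$. Take $\mathbf N$ independent of all other variables, and differentiate $E\varphi(\sqrt\theta F+\sqrt{1-\theta}\,\mathbf N)$ in $\theta$. Apply (B7) and Taylor's theorem to the terms in $F$, and Gaussian integration by parts to the terms in $\mathbf N$. Integration over $\theta\in(0,1)$ yields
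$$|E\varphi(F)-E\varphi(\mathbf N)|\le[\varphi]_2\,E\max_{j,j'}|\Gamma_{jj'}-\mathbb 1(j=j')|+[\varphi]_3\sum_lE|Y_l||\Delta_lF|^2\prec([\varphi]_2+[\varphi]_3)\,n^{-\delta}. \tag{B8}$$

*Smoothing.* It suffices to consider bounded closed rectangles. Write such a rectangle as $\{x:\max_{i\le2p}y_i(x)\le0\}$, where each $y_i$ is $\pm x_j$ plus a constant. For $\zeta>0$ and $b\equiv\zeta^{-1}\ln2p$, put $\Sigma\equiv b^{-1}\ln\sum_ie^{by_i}$. Then $0\le\Sigma-\max_iy_i\le\zeta$, and $[\Sigma]_i\le Cb^{i-1}$ for $1\le i\le3$.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. The function $\varphi\equiv\chi(\Sigma/\zeta)$ lies between the indicators of the rectangle and of its $2\zeta$-enlargement, and $[\varphi]_i\le Cb^i$. Apply (B8) to this function and to its analog for the rectangle shrunk by $2\zeta$. With (A7), we obtain $\mathcal D(F)\prec\zeta^{-3}n^{-\delta}+\zeta$ for $\zeta\le 1$. The choice $\zeta=n^{-\delta/4}$ proves the lemma. *Q.E.D.*
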